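# Split-Sample Delta-Method Intervals for Fixed Neural Network Architectures: Validity Outside Boundedly Many Octaves of Sample Size

Claude

*Autonomous unpublished manuscript*

A fitted neural network is often redundant or nonsmooth, and its weights may be unbounded. Each of these features defeats the Taylor expansion behind the delta-method confidence interval. We justify a split-sample version of that interval for every fixed feedforward architecture whose activations are definable in an o-minimal structure, including the logistic, ReLU, and threshold functions. The regression function may be any network of that architecture or any limit of such networks, and the input distribution is arbitrary. The errors need a conditional variance bounded below and a bounded conditional fourth moment. The interval, for the regression function at a random new input, comes from one weighted Gauss–Newton step taken from a minimum-distance pilot. For every tolerance, the sample sizes at which its coverage misses the nominal level by more than that tolerance lie in $K$ ranges of the form $[a,2a]$, where $K$ depends on neither the true network nor the input distribution. In particular, coverage always converges to the nominal level. For ReLU networks with bounded inputs, a bounded input density, sub-Gaussian errors, and a regression function that is itself a network, a least squares pilot on a vanishing fraction of the data also gives convergence. An example shows that the unsplit interval can fail badly, and that no interval of comparable length can avoid exceptional sample sizes in general.

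KEY WORDS: Nonlinear regression; O-minimal structure; One-step estimator; Unidentifiability.

## 1. INTRODUCTION

A feedforward network with one hidden layer and activation function $f$ maps an input $x\in\mathbb R^d$ to

$$g_\theta(x)=a_0+\sum_{j=1}^k a_jf(\beta_j^tx+\beta_{j0}).\tag{1}$$

Deeper networks compose such maps and may also contain pooling, normalization, or attention. For any fixed architecture, we write $\theta\in\Theta\subset\mathbb R^p$ for the weights, $g_\theta$ for the output, and $\phi_\theta(x)$ for the gradient in $\theta$ computed by back-propagation.

Our statistical model is

$$Y_i=g_*(x_i)+\varepsilon_i,\qquad i=0,1,\dots,n,\tag{2}$$

with iid pairs $(x_i,\varepsilon_i)$ and input distribution $P$. We observe $(x_i,Y_i)$ for $1\le i\le n$ and a new input $x_0$. We want a confidence interval for $g_*(x_0)$ and a prediction interval for $Y_0$. Let $\mathcal M_B$ be the set of all laws (2) such that $g_*$ is a $P$-almost sure limit of networks of the given architecture and

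$$E(\varepsilon\mid x)=0,\qquad E(\varepsilon^2\mid x)\ge 1/B,\qquad E(\varepsilon^4\mid x)\le B.\tag{3}$$

Allowing limits admits regression functions whose best weights lie at infinity, such as a polynomial fitted by a sufficiently large logistic network (see Kranz, Gallon, Dereich, and Jentzen 2025).

Hwang and Ding (1997) argued that the unidentifiability of $\theta$ does no harm in prediction. For model (1) and the least squares estimator $\hat\theta$, they justified the interval

$$g_{\hat\theta}(x_0)\pm z\,\hat\sigma\Big\{\phi_{\hat\theta}(x_0)^t\Big(\sum_{i=1}^n\phi_{\hat\theta}(x_i)\phi_{\hat\theta}(x_i)^t\Big)^{+}\phi_{\hat\theta}(x_0)\Big\}^{1/2}.\tag{4}$$

Here $z$ is a normal or Student quantile, $\hat\sigma^2$ is the residual sum of squares divided by $n-p$, and $+$ denotes the Moore–Penrose inverse. Their argument, which builds on Sussmann (1992), needs an irreducible true network, whose weights are determined up to finitely many symmetries.

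Redundant networks behave differently. Their information matrix is singular (Fukumizu 1996), their sum of squares has a nonstandard limit (Rynkiewicz 2013), and with unbounded weights their likelihood ratio can diverge (Fukumizu 2003). Drton (2009) described related failures at singularities of other models. Later proposals for network intervals use weight decay (De Veaux, Schumi, Schweinsberg, and Ungar 1998), likelihood ratios (Sluijterman, Cator, and Heskes 2023), or randomly drawn hidden weights (Ballarin, Gonon, and Grigoryeva 2026). Universal inference (Wasserman, Ramdas, and Balakrishnan 2020) dispenses with regularity but is conservative. We know of no published result that gives exact limiting coverage at every true network when the activations are nonsmooth or the weights are unbounded.

This article gives such a result, with a form of uniformity. Call an interval $[a,2a]$, $a>0$, an *octave*. We construct an interval of delta-method length with the following property. For every $\delta>0$ there is a $K$ such that, under each law in $\mathcal M_B$, coverage is within $\delta$ of its nominal level at all sample sizes outside $K$ octaves. The positions of these octaves depend on the law, but their number does not.

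This is more than consistent model selection provides. Even in linear regression, a Schwarz-type criterion deletes a small coefficient $\beta$ while $n\beta^2$ is below about $\log n$, and the deletion spoils coverage once $n\beta^2$ is large (cf. Leeb and Pötscher 2005). That range contains arbitrarily many octaves as $\beta\to0$.

The result has limits. The architecture is fixed, and $K$ is not explicit. The guarantee concerns most new inputs, not every one. The pilot solves a global optimization problem, and we make no claim about its computation. For logistic networks with unbounded weights we prove validity with a minimum-distance pilot, not with a least squares pilot.

In Section 2 we prove that a network can be linearized at all but boundedly many scales. In Section 3 we construct the intervals and state their properties. In Section 4 we give an example in which (4) fails and exceptional sample sizes are unavoidable. The longer proofs are in the Appendix.

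## 2. LINEARIZATION WITHOUT IDENTIFICATION

We begin by describing the admissible networks. Fix an o-minimal expansion of the real field, and call its sets and maps *definable*. We use four standard facts (van den Dries 1998; Laskowski 1992).

- **F1.** A set described from definable sets by Boolean operations and quantifiers over real variables is definable. Definable sets are Borel.
- **F2.** From a definable family of nonempty sets, a point can be chosen as a definable function of the index.
- **F3.** Given a definable family of subsets of $\mathbb R$ and of maps on them, there is an $L$ such that each subset is a union of at most $L$ points and open intervals, and on each interval every coordinate of the map is $C^1$ and monotone.
- **F4.** A definable family of sets has finite Vapnik–Chervonenkis (VC) dimension.

One such structure contains the logistic, hyperbolic tangent, softplus, GELU, ReLU, and threshold functions (Wilkie 1999). For its use in bounding the sample complexity of networks, see Kratsios et al. (2026).

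**Definition 2.1.** A *tame network* consists of definable sets $\Theta\subset\mathbb R^p$ and $X\subset\mathbb R^d$ and definable maps $(\theta,x)\mapsto g_\theta(x)\in\mathbb R$ and $(\theta,x)\mapsto\phi_\theta(x)\in\mathbb R^p$ such that

(a) one coordinate of $\phi$ is identically 1, and

(b) for each $x\in X$ and each definable curve $\theta(r)$ in $\Theta$,
$$\frac{d}{dr}g_{\theta(r)}(x)=\phi_{\theta(r)}(x)^t\theta'(r)\quad\text{for all but finitely many }r.$$

It is *polynomially bounded* if it is tame in a structure where every definable function of one variable grows at most polynomially at infinity.

Condition (a) holds when the output has a bias term. To check (b), let $f$ be a definable function of one variable, and give $f'$ arbitrary values at the finitely many points where $f$ is not differentiable. A definable function $y(r)$ is piecewise $C^1$ and piecewise constant or strictly monotone. Where it is constant, $(f\circ y)'$ and $f'(y)y'$ both vanish. Where it is strictly monotone, it meets the exceptional points of $f$ finitely often. So the chain rule holds at all but finitely many $r$, and induction over the nodes gives the next theorem. The argument is a form of the conservative calculus of Bolte and Pauwels (2021).

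**Theorem 2.2.** *A feedforward network with an output bias, built from finitely many sums, products, and definable functions of one variable, is tame on any definable $\Theta$ and $X$.*

Maxima, quotients, and square roots can be built in this way, so pooling, normalization, and softmax attention are included. ReLU and threshold networks with unrestricted weights are polynomially bounded. So are networks with analytic activations when $\Theta$ and $X$ are compact boxes (van den Dries and Miller 1996).

Next we consider linearization. The usual argument writes $g_\theta-g_{\theta_*}\approx\phi_\theta^t(\theta-\theta_*)$, which fails at a redundant network. For example, split a true smooth neuron into two halves and move their biases by $\pm\sqrt r$. The output changes by order $r$, and the Taylor remainder is also of order $r$. But the approximation becomes accurate if $\theta-\theta_*$ is replaced by half of itself. Inference about $g_*$ needs only that *some* vector works.

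**Definition 2.3.** Fix $P$ and a Borel function $g_*$, and put $h_\theta=g_\theta-g_*$. A scale $r>0$ is *$\eta$-good* if for every $\theta\in\Theta$ there is a $v\in\mathbb R^p$ such that

$$P\{x:\ |h_\theta(x)|\le r,\ |h_\theta(x)-\phi_\theta(x)^tv|>\eta r\}\le\eta.\tag{5}$$

**Theorem 2.4.** *For each tame network and each $\eta>0$ there is a $K_0<\infty$ such that, for every $P$ on $X$ and every Borel $g_*$, all scales outside $K_0$ octaves are $\eta$-good.*

*Proof.* The sets
$$\Xi(\theta,v,r)=\{(x,y):|g_\theta(x)-y|\le r,\ |g_\theta(x)-y-\phi_\theta(x)^tv|>\eta r\}$$
form a VC class by F4. By the uniform law of large numbers for such classes, there is an integer $J$ with the following property. For every probability measure on $X\times\mathbb R$, some list $\xi$ of $J$ points $(x_i,y_i)$ meets every set of the class whose measure exceeds $\eta$.

For an arbitrary list $\xi$, let $S_\xi$ be the set of $r>0$ for which there is a $\theta$ such that $\xi$ meets $\Xi(\theta,v,r)$ for every $v$. If $\xi$ is chosen for the law of $(x,g_*(x))$, then $S_\xi$ contains every scale that is not $\eta$-good. It therefore suffices to cover $S_\xi$ by a number of octaves independent of $\xi$.

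By F1 and F2, a witness $\theta(r)$ for $r\in S_\xi$ can be chosen definably in $(\xi,r)$. Put
$$u_i(r)=\{g_{\theta(r)}(x_i)-y_i\}/r.$$
By F3, $S_\xi$ consists of at most $L$ points and intervals, with $L$ independent of $\xi$, such that $\theta$ is $C^1$ and every $u_i$ is $C^1$ and monotone on each interval.

On one such interval $I$, take $v=r\theta'(r)$. By Definition 2.1(b), for all but finitely many $r$,
$$g_{\theta(r)}(x_i)-y_i-\phi_{\theta(r)}(x_i)^tv=ru_i-r(ru_i)'=-r^2u_i'.$$
Because $\theta(r)$ is a witness, some $i$ has $|u_i(r)|\le1$ and $|u_i'(r)|>\eta/r$. Monotonicity then gives
$$\eta\int_I\frac{dr}{r}\le\sum_{i=1}^J\int_{I\cap\{|u_i|\le1\}}|u_i'|\,dr\le2J.$$
Hence $K_0=L\lceil 2J/(\eta\log2)\rceil$ octaves suffice. ∎

For a single curve, the asymptotic agreement of secant and tangent is the idea behind Whitney's (1965) condition (b) and the semismoothness of tame maps (Bolte, Daniilidis, and Lewis 2009). Selecting a worst curve follows Kurdyka (1998), and counting bad scales is the theme of quantitative differentiation (Cheeger 2012). Theorem 2.4 applies these ideas to functions under an arbitrary measure, which need not be definable.

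Smoothness alone would not suffice. With two equally likely inputs, outputs $\theta(\cos\log\theta,\sin\log\theta)$ for $\theta>0$, and $g_*=0$, no scale is $\eta$-good for $\eta<1/2$.

Under stronger assumptions, Theorem 2.4 yields a rate.

**Corollary 2.5.** *Suppose that the network is polynomially bounded, $g_*=g_{\theta_*}$ for some $\theta_*\in\Theta$, and $P$ has bounded support and a bounded Lebesgue density. Then there is a $c\in(0,1]$ such that every sufficiently small $r$ is $r^c$-good.*

## 3. CONFIDENCE INTERVALS AND PREDICTION INTERVALS

We reserve the last $m$ observations for a pilot estimator $\tilde\theta$ and use the first $N=n-m$ for a correction. Put

$$\tau=n^{1/3},\qquad h=g_{\tilde\theta}-g_*,\qquad \bar h=\min(|h|,\tau),\qquad \hat\rho=\Big(\int\bar h^{8/7}dP\Big)^{7/8}.\tag{6}$$

We measure the pilot's error by $\hat\rho$ because a network with unbounded weights can form narrow spikes, which matter much less in this norm than in $L^2$.

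**Condition R.** Uniformly over a class $\mathcal M\subset\mathcal M_B$, $\sqrt n\,\hat\rho$ is bounded in probability as $n\to\infty$.

A pilot satisfying this condition always exists. Let $P_m$ be the empirical measure of the pilot sample, and let $\mathcal A$ be the family of sets $\{x:g_\theta(x)-g_{\theta'}(x)>t\}$. Define

$$Q(\theta)=\sup_{A\in\mathcal A,\ P_m(A)>0}\frac{|P_m\{(Y-g_\theta)1_A\}|}{P_m(A)^{1/5}}.\tag{7}$$

This is a weighted version of the minimum-distance criterion of Yatracos (1985). By F2, its approximate minimizers can be chosen measurably.

**Lemma 3.1.** *Let the network be tame.*

*(a) If $m=\lceil\pi n\rceil$ for a fixed $\pi\in(0,1)$ and $Q(\tilde\theta)\le\inf Q+m^{-1/2}$, then Condition R holds on all of $\mathcal M_B$.*

*(b) Suppose that $m=\lceil n/\log n\rceil$, $g_*=g_{\theta_*}$, and $E(e^{t\varepsilon}\mid x)\le e^{Bt^2}$ for all $t$. If the pilot's residual sum of squares is within 1 of its infimum, then $\hat\rho=O_p(n^{-1/2}\log n)$.*

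The correction regresses the pilot's residuals on the gradients $\phi_i=\phi_{\tilde\theta}(x_i)$. Because (5) says nothing about a small set of inputs, we limit the leverage of each observation. The next lemma is a canonical form of the reweighting lemma of Cohen et al. (2015). The symbol $\preceq$ denotes the positive semidefinite order.

**Lemma 3.2.** *For $\phi_0,\dots,\phi_N\in\mathbb R^p$ and $0<u\le1$, the set of $\omega\in[0,1]^{N+1}$ satisfying*

$$\omega_i\phi_i\phi_i^t\preceq u\sum_{j=0}^N\omega_j\phi_j\phi_j^t,\qquad i=0,\dots,N,\tag{8}$$

*has a coordinatewise greatest element $\omega(u)$. At most $p/u$ of its coordinates are less than 1.*

Choose $\kappa\ge1$, for example $\kappa=p$, and suppose that $N\ge\kappa$. Let $\hat u$ be the least $u\in[\kappa/N,1]$ for which the new input has full weight, $\omega_0(u)=1$. The minimum exists by compactness, since all weights may equal 1 at $u=1$. Given the pilot, $\phi_0,\dots,\phi_N$ are exchangeable, so Lemma 3.2 yields

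$$\Pr(N\hat u>t)\le p/t\qquad(t\ge\kappa).\tag{9}$$

With $\omega=\omega(\hat u)$, put
$$H=\sum_{i=1}^N\omega_i\phi_i\phi_i^t,\qquad w_i=\omega_i\phi_0^tH^+\phi_i.$$
Let $R_i$ be the residual $Y_i-g_{\tilde\theta}(x_i)$ clipped to $[-\tau,\tau]$. The estimator, its squared standard error, and the confidence interval are

$$\hat g=g_{\tilde\theta}(x_0)+\sum_{i=1}^Nw_iR_i,\qquad s^2=\sum_{i=1}^Nw_i^2R_i^2,\qquad \hat g\pm z_{\alpha/2}\,s.\tag{10}$$

If no leverage exceeds $\kappa/N$ and no residual is clipped, then $\hat g$ is the prediction of the linearized model after one ordinary Gauss–Newton step, and $s^2$ is its sandwich variance. One-step estimation with a split sample is classical (see, e.g., Schick 1986). What is at issue is its validity here.

Let $\mathcal F$ be generated by the pilot sample and $x_0,\dots,x_N$. With $\Phi$ the standard normal distribution function and $0/0=0$, define

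$$D_n=E\sup_t\Big|\Pr\Big(\frac{\hat g-g_*(x_0)}{s}\le t\ \Big|\ \mathcal F\Big)-\Phi(t)\Big|.$$

The coverage of (10), even conditionally on $x_0$, differs from $1-\alpha$ by at most $2D_n$ in mean absolute value. Our main result follows.

**Theorem 3.3.** *Let the network be tame, and fix $B$, $\kappa$, and $\pi\in(0,1)$. Let $m=\lceil\pi n\rceil$, and let the pilot satisfy Condition R on $\mathcal M$. With the pilot of Lemma 3.1(a), one may take $\mathcal M=\mathcal M_B$.*

*(a) For every $\delta>0$ there is a $K<\infty$ such that, under every law in $\mathcal M$, the set $\{n:D_n>\delta\}$ is contained in $K$ octaves. In particular, under every law in $\mathcal M$, the coverage of (10) tends to $1-\alpha$.*

*(b) As $n\to\infty$, with no sample sizes excepted, $\sqrt n\{\hat g-g_*(x_0)\}$ is bounded in probability uniformly over $\mathcal M$. Moreover, with $\bar\sigma^2=\operatorname{ess\,sup}E(\varepsilon^2\mid x)$,*
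$$\limsup_{n\to\infty}\ \sup_{\mathcal M}\ \Pr(Ns^2>t\bar\sigma^2)\le p/t\qquad(t>\kappa).$$

The last bound is the one that Markov's inequality gives in a linear regression with $p$ coefficients. With $\kappa=p$, the length of (10) is thus of order $\bar\sigma\sqrt{p/N}$, with no factor for depth, weight size, or $\log n$. The number of nodes need not be estimated correctly, because any architecture large enough to contain the truth will do.

For polynomially bounded networks, the pilot can be least squares and the split can be asymptotically free.

**Theorem 3.4.** *Fix a law in $\mathcal M_B$, and suppose that the assumptions of Corollary 2.5 hold. Let $m=\lceil n/\log n\rceil$ and $\kappa=\log n$. Let the pilot satisfy $\hat\rho=O_p\{n^{-1/2}(\log n)^\nu\}$ for some $\nu$, as least squares does under the sub-Gaussian assumption of Lemma 3.1(b).*

*(a) Then $D_n\to0$, whether or not $\theta_*$ is identifiable.*

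*(b) Suppose also that $E(\varepsilon^2\mid x)=\sigma^2$, that $\tilde\theta\to\theta_*$ in probability, that $\phi_\theta(x)$ is uniformly bounded and continuous in $\theta$ near $\theta_*$, and that $\Sigma=E\phi_{\theta_*}\phi_{\theta_*}^t$ is nonsingular. Then, in probability,*
$$ns^2-\sigma^2\phi_{\theta_*}(x_0)^t\Sigma^{-1}\phi_{\theta_*}(x_0)\to0.$$

In the regular case, therefore, (10) has the same limiting length as the full-sample interval (4). For model (1), convergence up to the usual permutations and sign changes is enough. These multiply $\phi$ by an invertible matrix, which does not alter (10) when $\hat u<1$.

Prediction intervals need no exceptional sample sizes.

**Corollary 3.5.** *In the setting of Theorem 3.3, let the errors be normal and independent of the inputs, and put $\hat\sigma^2=N^{-1}\sum R_i^2$. Then $\hat g\pm z_{\alpha/2}(\hat\sigma^2+s^2)^{1/2}$ covers $Y_0$ with probability tending to $1-\alpha$, uniformly over such laws in $\mathcal M$.*

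## 4. AN EXAMPLE

Could the simpler interval (4) have been kept? Could a better interval of similar length avoid exceptional sample sizes? For deep ReLU networks, both answers are no.

Bartlett, Harvey, Liaw, and Mehrabian (2019, thm. 3) constructed ReLU architectures with at most $W$ parameters and $\ell$ layers whose VC dimension is at least $W\ell\log(W/\ell)/C_0$. Here $C_0$ is a universal constant and $W>C_0\ell>C_0^2$. In particular, the ratio of the VC dimension $V$ to $W$ can be arbitrarily large.

Let $\xi_1,\dots,\xi_V$ be a shattered set. On this finite set, an output $y$ is converted to $1\{y>0\}$ by $(cy)_+-(cy-1)_+$ with $c$ large. Take $2J$ parallel copies of the resulting network, followed by an affine output. This architecture realizes on $\xi_1,\dots,\xi_V$ every vector in

$$a\{-J,\dots,J\}^V,\qquad a>0.\tag{11}$$

For each fixed $J$, the ratio $V/p$ can still be made arbitrarily large. Let $P$ be uniform on the $\xi_j$, and let the errors be standard normal and independent of the inputs.

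**Theorem 4.1.** *Given $\delta>0$ and $C<\infty$, this architecture can be chosen so that both of the following hold.*

*(a) If $g_*=0$ and the residual sum of squares of $\hat\theta$ is within 1 of its infimum, then the coverage of (4), with any $z\le C$, has upper limit at most $\delta$.*

*(b) For every $n$ and every interval $I$ computed from the data and $x_0$, there is a $\theta_*$ such that*
$$\Pr\{g_{\theta_*}(x_0)\in I\ \text{ and }\ \operatorname{length}(I)\le C\sqrt{p/n}\}\le\delta.$$

Theorem 3.3 applies to this example. At any given sample size, some network defeats any given interval of delta-method length. But no single network can defeat (10) over more than a bounded number of octaves, whereas the zero network defeats (4) at all large sample sizes.

## APPENDIX: PROOFS

Except in the proof of Theorem 4.1, $C$ denotes a constant that may change from line to line.

### Proof of Corollary 2.5

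Let $X_0$ be the intersection of $X$ with a cube containing the support of $P$. It is definable and has positive volume. Let $\zeta(r)$ be the infimum of those $\eta\in(0,1]$ with the following property: for every $\theta$ there is a $v$ such that
$$A_0=\{x\in X_0:|h_\theta(x)|\le r,\ |h_\theta(x)-\phi_\theta(x)^tv|>\eta r\}$$
contains no closed axis-parallel cube of side $\eta$. The property holds at $\eta=1$ with $v=0$, and it persists as $\eta$ increases. By F1, $\zeta$ is definable.

Fix $\eta$, and apply Theorem 2.4 to the uniform distribution on $X_0$ with tolerance $\min\{\eta,\eta^d/(2\operatorname{vol}X_0)\}$. All small $r$ are good, so $v$ can be chosen to make $\operatorname{vol}A_0<\eta^d$. Hence $\zeta(r)\to0$ as $r\downarrow0$. In a polynomially bounded structure, a definable function tending to 0 is eventually bounded by a positive power of $r$ (van den Dries and Miller 1996). So for some $c\in(0,1]$, the property holds with $\eta=r^{2c}$ for all small $r$.

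It remains to pass from cubes to volume. With $e_l$ the $l$th coordinate vector, define
$$A_l=\{x:x+[0,\eta]e_l\subset A_{l-1}\},\qquad l=1,\dots,d.$$
If $A_0$ contains no cube of side $\eta$, then $A_d$ is empty. By F3, each line parallel to $e_l$ meets $A_{l-1}$ in a uniformly bounded number of points and intervals. Each interval loses length at most $\eta$ in passing to $A_l$. Fubini's theorem gives $\operatorname{vol}A_0\le C\eta$. Since the density is bounded, $P(A_0)\le Cr^{2c}\le r^c$ for small $r$, which implies (5) with $\eta=r^c$. ∎

### Proof of Lemma 3.1

We use the standard symmetrization, covering, and entropy bounds for VC classes (van der Vaart and Wellner 1996, chaps. 2.2, 2.3, and 2.6). In each part we first find a random $U$ such that

$$P_m(|h|>t)\le2(U/t)^{5/4}\quad\text{for all }t>0.\tag{A.1}$$

*(a)* Let $Q_*$ be (7) with $g_*$ in place of $g_\theta$. Condition on the inputs and introduce independent random signs $\varsigma_i$. Given the errors also, the process $A\mapsto\sqrt m\,P_m(\varsigma\varepsilon1_A)$ is sub-Gaussian for the pseudometric
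$$\{P_m(\varepsilon^21_{A\triangle A'})\}^{1/2}\le(P_m\varepsilon^4)^{1/4}P_m(A\triangle A')^{1/4}.$$
By F4, $\mathcal A$ has polynomial covering numbers in the pseudometric $P_m(A\triangle A')^{1/4}$, uniformly in $P_m$. Symmetrization, Dudley's entropy bound, and (3) give, for $0<a\le1$,
$$E\sup_{P_m(A)\le a}|P_m(\varepsilon1_A)|\le Cm^{-1/2}a^{1/4}\{\log(e/a)\}^{1/2}.$$
Divide by $(a/2)^{1/5}$ and sum over $a=2^{-j}$, $j\ge0$. This shows that $EQ_*\le Cm^{-1/2}$, where $C$ depends only on the network and $B$.

Take $g_{\theta_l}\to g_*$ almost surely. Then $Q(\theta_l)\to Q_*$ almost surely, so $Q(\tilde\theta)\le Q_*+m^{-1/2}$. For $A=\{g_{\tilde\theta}-g_{\theta_l}>t\}$,
$$tP_m(A)\le P_m\{(g_{\tilde\theta}-g_{\theta_l})1_A\}\le\{Q(\tilde\theta)+Q(\theta_l)\}P_m(A)^{1/5}.$$
Letting $l\to\infty$, and treating the opposite sign likewise, gives (A.1) with $U=2Q_*+m^{-1/2}$.

*(b)* Regard $h$ and $\varepsilon$ as vectors in $\mathbb R^m$. Let $Z$ be the supremum of $|\varepsilon^ty|$ over unit vectors $y$ proportional to some $(h_\theta(x_i))_i$. The least squares property gives $\|h\|^2\le2Z\|h\|+1$, so $\|h\|\le2Z+1$.

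By F4 and Sauer's lemma, these unit vectors have at most $Cm^C$ patterns of comparison with the levels $l/m$, $|l|\le m$. Two vectors with the same pattern are within $m^{-1/2}$ of each other. The sub-Gaussian maximal inequality, applied to one representative of each pattern, gives
$$Z\le O_p(\sqrt{\log m})+m^{-1/2}\|\varepsilon\|=O_p(\sqrt{\log m}).$$
By Chebyshev's inequality, (A.1) holds with $U=\|h\|/\sqrt m=O_p(n^{-1/2}\log n)$.

*From the sample to $P$.* The sets $\{x:|g_\theta(x)-g_*(x)|>t\}$ are preimages of a fixed definable family under $x\mapsto(x,g_*(x))$. Their VC dimension is therefore bounded independently of $g_*$. By the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor 1993), with probability tending to 1 uniformly, all these sets satisfy $P(A)\le2P_m(A)+C(\log m)/m$. On that event,
$$\hat\rho^{8/7}=\frac87\int_0^\tau t^{1/7}P(|h|>t)\,dt\le CU^{8/7}+C\tau^{8/7}\frac{\log m}{m},$$
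because $5/4>8/7$. In both parts the last term is $n^{-13/21+o(1)}=o(n^{-4/7})$. ∎

### Proof of Lemma 3.2

For $a\ge0$, add $uaI$ to the right side of (8), and call the resulting feasible set $F_a$. It is compact, contains 0, and is closed under coordinatewise maxima. So the maximizer $\omega^a$ of $\sum\omega_i$ is its greatest element.

For $a>0$, the $i$th constraint reads
$$\ell_i=\omega_i\phi_i^t\Big(\sum_j\omega_j\phi_j\phi_j^t+aI\Big)^{-1}\phi_i\le u.$$
If $\omega_i^a<1$, then $\ell_i=u$, since otherwise $\omega_i^a$ could be increased without violating any constraint. As $\sum\ell_i\le p$, at most $p/u$ coordinates of $\omega^a$ are below 1. Any limit point as $a\downarrow0$ has the same property and lies in $F_0$. The vector $\omega^0$ dominates it. ∎

### A Lemma on Sequences of Laws

We first record the properties of the weights. Suppose that $\hat u<1$, and put $b=\hat u/(1-\hat u)$. Since $\omega_0=1$, (8) gives $\phi_0\phi_0^t\preceq bH$, and then $\omega_i\phi_i\phi_i^t\preceq bH$ for every $i$. Thus $\sqrt{\omega_i}\phi_i$ lies in the range of $H$, and $\omega_i\phi_i^tH^+\phi_i\le b$. It follows that

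$$\sum w_i\phi_i=\phi_0,\qquad \frac1N\le\sum w_i^2\le b,\qquad |w_i|\le b,\qquad |w_i\phi_i^tv|\le b\,(b\,v^tHv)^{1/2}.\tag{A.2}$$

Here sums run from 1 to $N$. The lower bound uses $\sum w_i=1$, which follows from Definition 2.1(a). The last two bounds use $|w_i|\le b\sqrt{\omega_i}$. Put $\sigma_w^2=\sum w_i^2E(\varepsilon_i^2\mid x_i)$, so that $\sigma_w^2\ge1/(BN)$.

**Lemma A.1.** *Consider a sequence of laws in $\mathcal M_B$ and sample sizes $n\to\infty$, with $N/n$ bounded away from 0. Let $\lambda\ge1$ and $\rho>0$ be nonrandom sequences such that $\lambda=n^{o(1)}$, $\rho\le n^{-1/2+o(1)}$, and $\Pr(\hat\rho\le\rho,\ N\hat u\le\lambda)\to1$.*

*(a) Then $s/\sigma_w\to1$ in probability.*

*(b) Suppose also that $r\in[n^{-1/2},1]$ is $\eta$-good, where $\eta\le1$. Put $\gamma=\eta+(\rho/r)^{8/7}$. If*
$$\lambda^{3/2}\sqrt n\,(r\gamma+\rho\gamma^{1/8})\to0,\tag{A.3}$$
*then $D_n\to0$.*

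*Proof.* We work on the $\mathcal F$-measurable event $\{\hat\rho\le\rho,\ N\hat u\le\lambda\}$, where $b\le2\lambda/N$ for large $n$. There,
$$\sigma_w^{-4}\sum w_i^4E(\varepsilon_i^4\mid x_i)\le16B^3\lambda^4/N\to0.$$
By Lyapunov's theorem, the conditional distribution of $\sum w_i\varepsilon_i/\sigma_w$ tends to the standard normal, uniformly on this event. By Chebyshev's inequality, $\sum w_i^2\varepsilon_i^2/\sigma_w^2\to1$ in probability.

Except with probability at most $16Bn^{-1/3}$, every $|\varepsilon_i|$ is at most $\tau/2$. In that case $|R_i-\varepsilon_i|\le2\bar h(x_i)$. Since $\int\bar h\,dP\le\rho$,

$$\frac1N\sum(R_i-\varepsilon_i)^2\le\frac{4\tau}N\sum\bar h(x_i)=O_p(n^{-1/6+o(1)}).\tag{A.4}$$

Hence
$$\Big|s-\Big(\sum w_i^2\varepsilon_i^2\Big)^{1/2}\Big|\le b\Big\{\sum(R_i-\varepsilon_i)^2\Big\}^{1/2}=o_p(n^{-1/2}),$$
which proves (a).

For (b), it remains to show that
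$$\Delta=\hat g-g_*(x_0)-\sum w_i\varepsilon_i=o_p(n^{-1/2}).$$
Condition on the pilot, and take the vector $v$ that (5) supplies for $\theta=\tilde\theta$. Put $e=h-\phi_{\tilde\theta}^tv$ and
$$\Xi=\{x:|h(x)|>r\ \text{ or }\ |e(x)|>\eta r\}.$$
Then $P(\Xi)\le\gamma$ by (5) and Markov's inequality, and $\int_\Xi\bar h\,dP\le\rho\gamma^{1/8}$ by Hölder's inequality. Because $r\ge n^{-1/2}$, (A.3) implies $\lambda\gamma\to0$. So with probability tending to 1, we have $x_0\notin\Xi$, and the number $N_\Xi$ of $x_1,\dots,x_N$ in $\Xi$ satisfies $bN_\Xi\le1/2$.

Outside $\Xi$ we have $|\phi_i^tv|\le2r$. Inside $\Xi$ we still have $\omega_i(\phi_i^tv)^2\le b\,v^tHv$. Therefore
$$v^tHv\le4Nr^2+bN_\Xi\,v^tHv.$$
This gives $v^tHv\le8Nr^2$, and so $(b\,v^tHv)^{1/2}\le4\sqrt\lambda\,r$.

The first identity in (A.2) gives
$$\Delta=e(x_0)+\sum w_i(R_i-\varepsilon_i+\phi_i^tv).$$
If $x_i\notin\Xi$ and $|\varepsilon_i|\le\tau/2$, then the residual is not clipped for large $n$, and the term in parentheses equals $-e(x_i)$. By (A.2), with probability tending to 1,
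$$|\Delta|\le3\lambda\eta r+\frac{2\lambda}{N}\sum_{i:\,x_i\in\Xi}\{2\bar h(x_i)+4\sqrt\lambda\,r\}.$$
Given the pilot, the right side has expectation at most
$$3\lambda\eta r+4\lambda\rho\gamma^{1/8}+8\lambda^{3/2}r\gamma,$$
which is $o(n^{-1/2})$ by (A.3).

Thus $\{\hat g-g_*(x_0)\}/s$ differs from $\sum w_i\varepsilon_i/\sigma_w$ by $o_p(1)$. The conditional normality of the latter gives $D_n\to0$. ∎

### Proof of Theorem 3.3

*(a)* We claim that there is an integer $j\ge3$ such that, under every law in $\mathcal M$,

$$D_n\le\delta\quad\text{whenever } n\ge e^j\text{ and }j/\sqrt n\text{ is }j^{-2}\text{-good}.\tag{A.5}$$

Otherwise, choose for each $j$ a law and a sample size that violate (A.5). Along this sequence put
$$r=j/\sqrt n,\qquad\eta=j^{-2},\qquad\lambda=\log j,\qquad\rho=(\log j)/\sqrt n.$$
Condition R and (9) give $\Pr(\hat\rho\le\rho,\ N\hat u\le\lambda)\to1$. The growth conditions of Lemma A.1 hold because $j\le\log n$. Also $\gamma=j^{-2}+(j^{-1}\log j)^{8/7}$, so the left side of (A.3) is
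$$(\log j)^{3/2}(j\gamma+\gamma^{1/8}\log j)\to0.$$
Lemma A.1 then gives $D_n\to0$, a contradiction.

Fix $j$ as in (A.5). By Theorem 2.4, the scales that are not $j^{-2}$-good lie in $K_0$ octaves, with $K_0$ independent of the law. The corresponding values of $n=j^2/r^2$ lie in $2K_0$ octaves. The positive integers below $e^j$ lie in $2j$ more. Take $K=2K_0+2j$. Finitely many octaves contain finitely many integers, so $D_n\to0$ under each fixed law.

*(b)* For large constants $M$ and $\lambda$, the event
$$\{\hat\rho\le M/\sqrt n,\ N\hat u\le\lambda,\ \max|\varepsilon_i|\le\tau/2\}$$
has probability close to 1, uniformly for large $n$. On it,
$$\min\{|\hat g-g_*(x_0)|,\tau\}\le\bar h(x_0)+\Big|\sum w_i\varepsilon_i\Big|+\frac{4\lambda}N\sum\bar h(x_i).$$
The expectation of the right side on this event is at most $(1+4\lambda)M/\sqrt n+(2\lambda\sqrt B/N)^{1/2}$. This proves the first assertion.

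Along any sequence of laws in $\mathcal M$, Lemma A.1(a) applies with $\lambda=\log n$ and $\rho=n^{-1/2}\log n$. Together with $\sigma_w^2\le\bar\sigma^2b$, it gives $Ns^2\le\{1+o_p(1)\}\bar\sigma^2N\hat u$. The second assertion follows by applying (9) at $t'\in(\kappa,t)$ and letting $t'\uparrow t$. ∎

### Proof of Theorem 3.4

*(a)* Take $c$ from Corollary 2.5, and put $a=c/8$. Apply Lemma A.1 with
$$\lambda=(\log n)^2,\qquad\rho=n^{-1/2}(\log n)^{\nu+1},\qquad r=n^{-1/2+a},\qquad\eta=r^c\le n^{-3a}.$$
The probability condition follows from (9) and the assumed rate. Here $\gamma\le n^{-8a/7+o(1)}$, so the left side of (A.3) is at most $n^{-a/7+o(1)}$.

*(b)* By dominated convergence and the law of large numbers given the pilot, $N^{-1}\sum\phi_i\phi_i^t\to\Sigma$ in probability. The $\phi_i$ are bounded and $\kappa\to\infty$. So with probability tending to 1, the vector $\omega=(1,\dots,1)$ satisfies (8) at $u=\kappa/N$. Then $\sigma_w^2=\sigma^2\phi_0^tH^{-1}\phi_0$. Lemma A.1(a) and $N/n\to1$ complete the proof. ∎

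### Proof of Corollary 3.5

Consider any sequence of the stated laws, with error variances $\sigma^2\in[1/B,\sqrt B]$. By (A.4) and the law of large numbers, $\hat\sigma-\sigma\to0$ in probability. By Theorem 3.3(b), $s$ and $\hat g-g_*(x_0)$ also tend to 0 in probability. Hence $(Y_0-\hat g)/(\hat\sigma^2+s^2)^{1/2}=\varepsilon_0/\sigma+o_p(1)$. ∎

### Proof of Theorem 4.1

*(a)* Let $n_j$ be the number of observations at $\xi_j$. All the $n_j$ are positive with probability tending to 1. Let $Z_j$ be $\sqrt{n_j}$ times the mean response at $\xi_j$, and let $\mu_j=\sqrt{n_j}\,g_{\hat\theta}(\xi_j)$. Given the inputs, the $Z_j$ are standard normal. Up to a term free of the weights, the residual sum of squares is $\sum_j(Z_j-\mu_j)^2$.

Compare $\hat\theta$ with the best vector in (11) for $a=\{V/(nJ)\}^{1/2}$. Since $\sqrt{n_j}\,a\to J^{-1/2}$,
$$\limsup_n E\,\frac1V\sum_j(Z_j-\mu_j)^2\le c_J+\frac1V.$$
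Here $c_J$ is the mean squared distance from a standard normal variable to the grid $J^{-1/2}\{-J,\dots,J\}$, and $c_J\to0$ as $J\to\infty$.

Let $\ell_j$ be $n_j$ times the quantity in braces in (4) at $x_0=\xi_j$. Then $\sum\ell_j\le p$. Also $\hat\sigma\le2$ with probability tending to 1. In that case, coverage at $\xi_j$ implies
$$|Z_j|\le|Z_j-\mu_j|+2C\sqrt{\ell_j}.$$
Average over $j$ and apply Markov's inequality. For any $t>0$, the upper limit of the coverage is at most
$$t+t^{-2}\{2c_J+2/V+8C^2p/V\}.$$
Take $t=\delta/2$, then $J$ large, and then $V/p$ large.

*(b)* Put $a=2C\sqrt{p/n}$, and draw the true values uniformly from the grid (11). Condition on $x_0=\xi_j$ and on the true values at the other points. The $2J+1$ events
$$\{la\in I,\ \operatorname{length}(I)\le a/2\},\qquad |l|\le J,$$
are disjoint. So their probabilities sum to at most 1 under the law whose true value at $\xi_j$ is 0.

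The law whose true value there is $la$ has Kullback–Leibler divergence $n(la)^2/(2V)\le2C^2J^2p/V$ from that law. By Pinsker's inequality, the probability in (b), averaged over the grid, is at most
$$\frac1{2J+1}+CJ\sqrt{p/V}.$$
This is below $\delta$ if we take first $J$ and then $V/p$ large, as in (a). Some point of the grid attains at most the average. ∎
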